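# A matrix-tree theorem for equivalence classes of Bayesian networks and chain graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of Bayesian networks in an equivalence class is shown to be a product of explicit determinants, one for each component of the essential graph. A component with $r$ cliques gives a matrix of order less than $2r$, built from factorials and from the standard imset of the class. A weighted version shows that the parent sets of a random member of the class form a determinantal process. For an essential graph with $n$ nodes, $m$ edges and $r$ cliques in its components, the count takes $O(r(n+m))$ elementary and arithmetic operations, a factor $r$ below the bound for the Clique-Picking algorithm. Time $O((n+m)^{2-\varepsilon})$ is impossible under the strong exponential time hypothesis. The determinantal formula extends to every equivalence class of chain graphs in Frydenberg's sense. It can be evaluated in polynomial time if the class contains a Bayesian network, although the general problem is #P-complete. In contrast, counting the chain graphs *without flags* equivalent to a given Bayesian network is #P-complete.

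*Keywords:* Chain graph; essential graph; standard imset; merging of components; determinant; counting.

## 1. Introduction

An essential graph stands for a whole class of Bayesian networks. The size of this class measures how much the data leave undecided, and it is needed to pass between distributions on graphs and distributions on models.

Studený [14] embedded the equivalence class $\mathcal G$ of a Bayesian network $G$ in two wider classes,
$$\mathcal G\subseteq\mathcal H(G)\subseteq\mathcal G^\times .$$
Here $\mathcal G^\times$ consists of all chain graphs equivalent to $G$, and $\mathcal H(G)$ of those without flags. He proved, as did Roverato [13], that the essential graph is the largest member of $\mathcal H(G)$ and is reached by legal merging of components. His wider aim was to describe equivalence classes arithmetically, by integer vectors called standard imsets [15].

This paper shows that the standard imset also counts the class. Wienöbst, Bannach and Liśkiewicz [17] solved a long-standing problem by computing $|\mathcal G|$ with a polynomial-time recursion. We obtain a closed formula, analogous to Kirchhoff's formula for spanning trees, and determine the complexity of counting the two wider classes.

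- The number $|\mathcal G|$ is a product of determinants, and so is the generating polynomial of $\mathcal G$ with arbitrary weights on parent sets (Theorem 3).
- Quadratically many arithmetic operations suffice to compute $|\mathcal G|$. Under the strong exponential time hypothesis, no algorithm has a running time with a smaller exponent (Theorems 4 and 5).
- A determinantal formula holds for every equivalence class of chain graphs (Theorem 2). It gives $|\mathcal G^\times|$ in polynomial time (Corollary 2).
- Computing the size of the middle class $\mathcal H(G)$ is #P-complete (Theorem 6).

## 2. Basic concepts

### 2.1. *Graphical concepts*

The terminology follows [14]. A *chain graph* $H$ has lines and arrows, and no semi-directed cycle. Its *components* are the maximal sets connected by lines, and $\kappa(H)$ is their number. We write $H_A$ for an induced subgraph and $pa_H(A)$ for the set of parents of nodes in $A$. A component is *initial* if it has no parents and *terminal* if it has no children.

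A *complex* is an induced subgraph $a\to c_1-\dots-c_k\leftarrow b$ with $k\ge1$. It is an *immorality* if $k=1$. A *flag* is an induced subgraph $a\to c-b$. A *Bayesian network* is an acyclic directed graph. A *clique* of an undirected graph is a maximal complete set.

A chain graph whose underlying graph is complete is an ordered partition of its nodes into *layers*. Let $F_k(z)$ be the sum of $z^{k-j}$ over the ordered partitions of a $k$-element set, where $j$ is the number of layers. Thus $F_0=1$, $F_k(0)=k!$, and $F_k(1)$ is the $k$-th Fubini number.

### 2.2. *Equivalence classes and their representatives*

Chain graphs are *equivalent* if they have the same underlying graph and the same complexes [5]. The following known facts will be used.

**(K1)** Let $G^*$ be the essential graph of $\mathcal G$. Its components induce chordal graphs, and the nodes of one component have the same parents. The members of $\mathcal G$ are exactly the graphs obtained by orienting each component independently, without directed cycles and immoralities [1].

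**(K2)** Every equivalence class of chain graphs has a *largest chain graph* $H_\infty$, a member whose arrows occur in all members [5]. It can be computed from any member in polynomial time by merging components [16].

**(K3)** In a chordal graph with $n$ nodes and $m$ edges, all minimal separators are complete. There are at most $n$ cliques. The cliques and minimal separators have total size $O(n+m)$ and can be listed in that time [3].

### 2.3. *Pieces and branches*

Let $U$ be a connected undirected graph over $V$. Write $ne(A)$ for the set of nodes outside $A$ with a neighbor in $A$. The maximal non-empty connected subsets of a set are its *parts*; the word component is reserved for chain graphs. The empty set counts as complete and connected.

A set $T$ is *prime* if $T\setminus Q$ is connected for every complete $Q$. Complete sets are prime. An *atom* is a maximal prime set [10]. By (K3), the atoms of a chordal graph are its cliques.

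**Definition 1.** A *piece* is a complete set or an atom. A *full part* of a piece $T$ is a part $D$ of $V\setminus T$ with $ne(D)=T$. Put
$$\mu(T)=1-\#\{\text{full parts of }T\}.$$
A piece with $\mu(T)<0$ is a *separator*. A *branch* is a non-empty connected set $D$ such that $ne(D)$ is complete. A piece $T$ *opens* a branch $D$ if it meets $D$ and contains $ne(D)$. In that case $D/T$ denotes the collection of parts of $D\setminus T$.

The separators are the complete minimal separators in the usual sense. The next lemma collects standard facts about decomposition by complete sets.

**Lemma 1.**

(a) *A prime set which meets a branch $D$ lies in $D\cup ne(D)$. If $T$ is prime and $Q\subsetneq T$ is complete, then $T\setminus Q$ lies in a full part of $Q$.*

(b) *Let $S$ be complete, let $E$ be non-empty and connected, and let $S\subseteq ne(E)$. Then $S\cup E'$ is prime for some non-empty $E'\subseteq E$.*

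(c) *If $T$ is a piece, then every part of $V\setminus T$ is a branch. Every atom has $\mu=1$, and every branch is opened by an atom.*

**Proof.** (a) The first claim holds because $D$ is a part of $V\setminus ne(D)$. For the second, $T\setminus Q$ is connected, and so is $(T\setminus Q)\cup\{q\}$ for each $q\in Q$.

(b) Take a minimal non-empty connected $E'\subseteq E$ with $S\subseteq ne(E')$. Suppose that removing a complete set $Q$ disconnects $S\cup E'$. Then some resulting part $R$ misses $S$, and $R\ne E'$. The neighbors of $R$ in $S\cup E'$ lie in $Q$, and one of them belongs to $E'$. Hence $E'\setminus R$ is connected and every node of $S$ has a neighbor in it. This contradicts minimality.

(c) The first claim is clear for complete $T$. Let $T$ be an atom, and suppose that a part of $V\setminus T$ has non-adjacent neighbors $x,y$. Join them by a shortest path through that part. A complete set meets this path in at most two consecutive nodes, so adding the path to $T$ gives a larger prime set, a contradiction. The other two claims follow from (b). □

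If $T$ opens $D$, then each $E\in D/T$ is a part of $V\setminus T$, and hence a branch. Moreover, $ne(E)$ meets $D$, because $D$ is connected.

## 3. The determinant of a recursion

**Definition 2.** A *derivation* of a branch $D$ consists of a piece $T_D$ opening $D$, together with a derivation of each member of $D/T_D$. The branches which occur in it, including $D$, are *used*.

Two used branches are either nested, or disjoint with no edge between them. A used branch strictly inside a used branch $E$ misses $T_E$.

**Lemma 2.** *Fix a derivation of $D$ and a piece $T$ meeting $D$. Then*
$$\#\{\text{used }E: T_E=T\}+\#\{\text{unused full parts of }T\}=1. \tag{1}$$
*Equivalently,*
$$\mu(T)=\#\{\text{used }E:T_E=T\}-\#\{\text{used }E: ne(E)=T\}. \tag{2}$$

**Proof.** By Lemma 1(a), the used branches meeting $T$ are nested. Let $E$ be the smallest. Then $T\subseteq T_E$, and no other used branch $E'$ can have $T_{E'}=T$.

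Suppose that $T=T_E$. Every full part of $T$ contains a neighbor of a node of $T\cap E$. It therefore belongs to $E/T$ and is used, which gives (1).

Suppose that $T\subsetneq T_E$. Then $T$ is not an atom, so it is complete, and $T_E\setminus T$ lies in a full part $R_0$ of $T$. If $R_0$ were used, it would be nested with $E$, because it is adjacent to $T\cap E$. As it misses $T$, it would lie strictly inside $E$ and so miss $T_E$. Thus $R_0$ is unused.

Let $R$ be another full part of $T$. It misses $T_E$ and is adjacent to $T\cap E$, so it lies in some $E_1\in E/T_E$. For $j=1$ we have
$$R\subseteq E_j,\qquad T\subseteq ne(E_j)\subseteq T\cup R_0. \tag{3}$$
If $ne(E_j)=T$, then $R=E_j$. Otherwise the connected set $T_{E_j}\setminus T$ meets $R_0$, and hence lies in $R_0$. Then $R$ lies in some $E_{j+1}\in E_j/T_{E_j}$, which again satisfies (3). The branches decrease, so eventually $R=E_j$. Thus $R$ is used, and (1) follows. □

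**Definition 3.** A *frame* is a family $\mathcal T$ of pieces which contains $\emptyset$, all atoms and all separators. Its *rows* are the branches $D$ with $ne(D)\in\mathcal T$. Given weights $a(D,T)$, define a matrix with these rows and with columns $\mathcal T$ by
$$M(D,T)=\begin{cases}a(D,T)&\text{if $T$ opens $D$},\\ -1&\text{if }T=ne(D),\\ 0&\text{otherwise.}\end{cases}$$
Let $M^P$ be this matrix with the column $P$ deleted.

If $T\in\mathcal T$, then every part $D$ of $V\setminus T$ is a row. Indeed, either $ne(D)=T$, or $ne(D)$ has a second full part by Lemma 1(a). So we may define, for rows $D$ and columns $T$,
$$f(D)=\sum_{T\in\mathcal T\text{ opens }D}a(D,T)\prod_{E\in D/T}f(E),\qquad Z(T)=\prod_{D\text{ part of }V\setminus T}f(D). \tag{4}$$
Recursions of this shape are familiar from the work of Bouchitté and Todinca [4]. Here the recursion evaluates a determinant, whatever the weights are.

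**Theorem 1.** *For every frame and every $P\in\mathcal T$, the matrix $M^P$ is square and $\det M^P=\pm Z(P)$. The sign does not depend on the weights.*

**Proof.** Treat the weights as independent indeterminates. Then $f(D)$ is the sum of the distinct monomials $\prod_E a(E,T_E)$, taken over the derivations of $D$ with pieces in $\mathcal T$. It is non-zero by Lemma 1(c).

I. *The matrix $M^\emptyset$ is square and non-singular.*

Fix a derivation of $V$ with pieces in $\mathcal T$. Send each used row $E$ to $T_E$ and each unused row $E$ to $ne(E)$. By (1), this is a bijection from the rows onto $\mathcal T\setminus\{\emptyset\}$. It contributes the monomial of the derivation to $\det M^\emptyset$, with coefficient $\pm1$. No other bijection gives that monomial, because each row has at most one non-zero constant entry.

II. *One has $MZ=0$.*

Let $T$ open $D$, and put $S=ne(D)$. The parts of $V\setminus T$ are the members of $D/T$ and the parts of $V\setminus S$ other than $D$. Hence (4) gives
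$$Z(S)=\sum_{T\in\mathcal T\text{ opens }D}a(D,T)Z(T). \tag{5}$$

III. *The vector of signed maximal minors equals $\pm Z$.*

By Steps I and II, this vector is $\lambda Z$ for a non-zero rational function $\lambda$. The reduced denominator of $\lambda$ divides every $Z(T)$. The variable $a(D,T)$ does not occur in $Z(T)$, since $T$ meets $D$. So the denominator contains no variable, and $\lambda$ is a polynomial.

Each minor has degree at most one in the variables of a row $D$, while $Z(ne(D))$ has degree at least one in them. Therefore $\lambda$ is constant. The monomial from Step I shows that $\lambda=\pm1$. □

Since $M$ has one more column than rows, $\sum_T\mu(T)=1$. In particular, a graph with $r$ atoms has at most $r-1$ separators.

## 4. Admissible graphs and merging of components

**Definition 4.** Let $D$ be a branch. A chain graph $H$ with underlying graph $U_D$ is *admissible* if, for every component $L$ of $H$, the set
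$$b(L)=pa_H(L)\cup(ne(L)\setminus D)$$
is complete in $U$. Let $\mathcal A(D)$ be the set of admissible graphs, and put
$$h(D)=\sum_{H\in\mathcal A(D)}z^{|D|-\kappa(H)}.$$

**Lemma 3.** *Let $H\in\mathcal A(D)$ and $S=ne(D)$. Regard the edges between $S$ and $D$ as arrows into $D$.*

(a) *On a chordless path in $D\cup S$ with inner nodes in $D$, no forward arrow precedes a backward arrow.*

(b) *$H$ has exactly one initial component $L_0$, and $S\subseteq ne(L_0)$.*

(c) *Some piece $T$ opening $D$ satisfies $T\cap D\subseteq L_0$.*

**Proof.** (a) A closest pair of such arrows is separated by lines only. Their tails are then non-adjacent members of one set $b(L)$.

(b) Let $L_0$ be an initial component. A shortest path in $D$ from $L_0$ to another initial component would violate (a). So would a shortest path in $D\cup\{s\}$ from $L_0$ to a node $s\in S\setminus ne(L_0)$.

(c) Let $E$ be a part of $D\setminus L_0$. All edges from $ne(E)$ point into $E$, so $E$ is a branch by (a). By Lemma 1(b), there is a prime set $T$ with $S\subsetneq T\subseteq S\cup L_0$. If $T$ is complete, we are done. Otherwise take an atom $A\supseteq T$. It lies in $D\cup S$. It meets no part $E$ of $D\setminus L_0$, since otherwise $T\subseteq ne(E)$ would be complete. Thus $A$ is the required piece. □

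The *closure graph* of a component $C$ of $H_\infty$ is the underlying graph on $C\cup pa_{H_\infty}(C)$, with the parent set made complete. In this graph $C$ is a branch.

**Lemma 4.** *The members of the class of $H_\infty$ are exactly the graphs obtained by keeping the arrows of $H_\infty$ and replacing each component $C$ by a member of $\mathcal A(C)$, taken in the closure graph.*

**Proof.** Let $H$ be equivalent to $H_\infty$. It contains the arrows of $H_\infty$ by (K2). Suppose that a component $L\subseteq C$ of $H$ has two parents which are non-adjacent in the closure graph. A shortest path between them through $L$ is a complex of $H$. One of its ends lies in $C$, so it is not a complex of $H_\infty$. This contradiction shows that $H_C$ is admissible.

Conversely, the replacements give a chain graph $H$. By admissibility, a complex of $H$ with inner nodes in $C$ has both ends in $pa_{H_\infty}(C)$, so it is a complex of $H_\infty$. Now let $a\to c_1-\dots-c_k\leftarrow b$ be a complex of $H_\infty$. Apply Lemma 3(a) to the paths $a,c_1,\dots,c_k$ and $c_1,\dots,c_k,b$. It shows that all the lines of the complex remain lines in $H$. □

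Call a set $T$ *closed* in $H$ if $pa_H(L)\subseteq T$ for every component $L$ which meets $T$. For graphs without flags, this is the property of being closed under parents from [14]. The next lemma says that each branch beyond a closed piece offers exactly one optional merging.

**Lemma 5.** *Let $T$ open $D$, and write $S=ne(D)$ and $D/T=\{D_1,\dots,D_k\}$. The following construction produces each member of $\mathcal A(D)$ in which $T$ is closed exactly once, and produces nothing else.*

1. *Choose an admissible graph $H_0$ on the branch $T\setminus S$ of $U_T$.*
2. *Choose $H_i\in\mathcal A(D_i)$ for each $i$, and direct all edges between $T\cap D$ and $D_i$ into $D_i$.*
3. *Let $B_i$ be the last layer of $H_0$ on the non-empty complete set $ne(D_i)\cap D$, and let $L_i$ be the initial component of $H_i$. For each $i$, either do nothing or replace all arrows from $B_i$ to $L_i$ by lines.*

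*Each replacement reduces the number of components by one.*

**Proof.** I. *The construction gives graphs of the required kind.*

After step 2 we have an admissible chain graph in which $T$ is closed. Let $K$ be the component of $H_0$ containing $B_i$. The edges between $K$ and $L_i$ are those between $B_i$ and $L_i$, and there is at least one by Lemma 3(b). Since $ne(D_i)$ is complete and $B_i$ is the last layer, $b(L_i)\setminus B_i\subseteq b(K)$.

Thus merging $L_i$ into $K$ leaves $b(K)$ unchanged. The enlarged components of $H_0$, in their original order and followed by the remaining components of the $H_i$, form a chain. The result is admissible and $T$ remains closed. Different choices give different graphs.

II. *Every such graph $H$ arises.*

Put $H_0=H_{T\setminus S}$ and $H_i=H_{D_i}$. Each component of $H_0$ lies in a component of $H$, so $H_0$ is admissible.

As $T$ is closed, no arrow leads from $D_i$ to $T$. For the same reason, a component of $H_i$ joined to $T$ by a line is initial in $H_i$. Hence a non-initial component $L$ of $H_i$ is a component of $H$, with the same set $b(L)$. An initial one has $b(L)\subseteq ne(D_i)$. Therefore $H_i\in\mathcal A(D_i)$.

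By Lemma 3(b), every node of $ne(D_i)$ has a neighbor in $L_i$. Suppose that a line joins $s\in T$ to $L_i$. A node of $ne(D_i)\cap D$ in a later layer than $s$ would give a semi-directed cycle, so $s\in B_i$. Then $B_i\cup L_i$ lies in one component of $H$, and the earlier layers lie outside it. So the lines between $T$ and $D_i$ are exactly the edges between $B_i$ and $L_i$. □

A graph can have many closed pieces. The function $\mu$ corrects the resulting overcount.

**Lemma 6.** *For every $H\in\mathcal A(D)$, the sum of $\mu(T)$ over the closed pieces $T$ which open $D$ equals $1$.*

**Proof.** Build a derivation of $D$ in which each $T_E$ is closed in $H_E$. Lemma 3(c) supplies such a piece, and Lemma 5 shows that the graphs induced on the next branches are admissible.

We claim that every used branch $E$ has the following property:

$(*)$ *no component of $H$ which meets $ne(E)$ has a parent in $E$.*

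This is vacuous for $E=D$. In general, a component of $H$ which meets $T_E$ either meets $ne(E)$ or lies in $E$. In the latter case all its parents lie in $T_E$. Hence $(*)$ passes from $E$ to the members of $E/T_E$, which proves the claim.

The same alternative, together with $(*)$, shows that $T_E$ is closed in $H$ iff $ne(E)$ is. Also, $T_E$ contains $ne(D)$ iff $ne(E)$ does. Let $\varphi(T)=1$ if $T$ is closed and contains $ne(D)$, and let $\varphi(T)=0$ otherwise. By (2),
$$\sum_{T\text{ meets }D}\mu(T)\varphi(T)=\varphi(T_D)+\sum_{\text{used }E\ne D}\bigl(\varphi(T_E)-\varphi(ne(E))\bigr)=1. \qquad\square$$

## 5. The size of an equivalence class

For a piece $T$ and a complete set $S\subsetneq T$, put
$$w(S,T)=\sum_{\substack{Q\text{ complete}\\ S\subseteq Q\subsetneq T}}F_{|Q\setminus S|}(z)\,z^{|T\setminus Q|-1}. \tag{6}$$
If $T$ is complete, this equals $F_{|T\setminus S|}(z)$.

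**Proposition 1.** *For every branch $D$,*
$$h(D)=\sum_{T\text{ opens }D}\mu(T)\,w(ne(D),T)\prod_{E\in D/T}(1+z)\,h(E). \tag{7}$$

**Proof.** First, $w(S,T)$ is the generating polynomial of the graphs $H_0$ in Lemma 5. Indeed, let $L$ be a terminal component of $H_0$. Its neighbors in $T$ form the complete set $b(L)$. As $T$ is prime, $Q=T\setminus L$ equals $b(L)$. So $L$ is the only terminal component, and the rest of $H_0$ is an ordered partition of $Q\setminus S$. Conversely, every complete $Q$ with $S\subseteq Q\subsetneq T$ and every such partition give an admissible graph.

Now multiply the term of each $H$ in $h(D)$ by the sum from Lemma 6. Exchange the two summations and apply Lemma 5. □

**Theorem 2.** *Let $\mathcal E$ be an equivalence class of chain graphs over $N$, with largest chain graph $H_\infty$. For a component $C$ of $H_\infty$ with parent set $P$, take the frame of the closure graph which consists of $\emptyset$, $P$, the atoms and the separators. Let $M_C(z)$ be the matrix $M^P$ with weights*
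$$a(D,T)=(1+z)\,\mu(T)\,w(ne(D),T).$$
*Then, for $z\ge0$,*
$$\sum_{H\in\mathcal E}z^{|N|-\kappa(H)}=\prod_C\frac{|\det M_C(z)|}{1+z}.$$
*In particular, $z=1$ gives $|\mathcal E|$.*

**Proof.** Pieces outside the frame have $\mu=0$. So (4) and (7) give $f(D)=(1+z)h(D)$ by induction. Since $Z(P)=f(C)$, Theorem 1 and Lemma 4 complete the proof. □

**Theorem 3.** *Let $\mathcal G$ be an equivalence class of Bayesian networks with essential graph $G^*$. For each component $C$ of $G^*$, consider the chordal graph $U=G^*_C$.*

(a) *Take the frame consisting of $\emptyset$, the cliques and the separators. Let $A_C$ be the matrix $M^\emptyset$ with weights $a(D,T)=\mu(T)\,|T\cap D|!$. Its order is less than twice the number of cliques of $U$, and*
$$|\mathcal G|=\prod_C|\det A_C|.$$

(b) *Let $x(v|B)$ be arbitrary weights, and take the frame of all complete sets. Let $X_C$ be the matrix $M^\emptyset$ in which $a(D,T)=x(v\,|\,ne(D)\cup pa_{G^*}(C))$ if $T\cap D=\{v\}$, and $a(D,T)=0$ if $|T\cap D|>1$. Then*
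$$\sum_{G\in\mathcal G}\ \prod_v x(v\,|\,pa_G(v))=\pm\prod_C\det X_C .$$

**Proof.** By (K1), a member of $\mathcal G$ is a choice of a directed member of $\mathcal A(C)$ for each $C$.

For (a), put $z=0$ in (7). This counts the directed members and turns (7) into (4) with the stated weights.

For (b), Lemma 3(b) says that a directed member of $\mathcal A(D)$ has a unique initial node $v$, and that $T=ne(D)\cup\{v\}$ is complete. By Lemma 5, the rest of the graph is a free choice of directed members of $\mathcal A(E)$ for $E\in D/T$, with the sets $b(\cdot)$ preserved. So the weighted sums satisfy (4).

In both cases Theorem 1 applies with $P=\emptyset$. □

**Example 1.** Let $G^*$ be the undirected graph with cliques $123$, $2345$ and $2356$. Its separators are $23$ and $235$, both with $\mu=-1$. The matrix in Theorem 3(a) is
$$\begin{array}{c|rrrrr}
 &123&2345&2356&23&235\\ \hline
123456&6&24&24&-2&-6\\
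1&1&0&0&-1&0\\
456&0&2&2&-1&-1\\
4&0&1&0&0&-1\\
6&0&0&1&0&-1
\end{array}$$
Its determinant has absolute value $54=|\mathcal G|$. Theorem 2 gives $|\mathcal G^\times|=608$.

The matrix $X_C$ can be exponentially large, as can the list of weights it contains. With indeterminate weights, its expansion has no cancellation. Thus the members of $\mathcal G$ correspond to the perfect matchings of a bipartite graph, and all these matchings carry the same sign. Kenyon's argument for dimer models [9] now gives the following.

**Corollary 1.** *Let the weights $x$ be positive, and draw $G\in\mathcal G$ with probability proportional to $\prod_v x(v|pa_G(v))$. Let $(v_i,S_i)$, $1\le i\le k$, be distinct pairs such that $v_i\notin S_i$ and $T_i=S_i\cup\{v_i\}$ is complete in $G_C^*$. Let $D_i$ be the part of $C\setminus S_i$ containing $v_i$. Then*
$$\Pr\bigl(pa_G(v_i)\cap C=S_i\text{ for all }i\bigr)=\det\bigl[X_C(D_i,T_i)\,X_C^{-1}(T_i,D_j)\bigr]_{i,j=1}^k .$$

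**Proof.** By Theorem 3(b), the probability is obtained by differentiating $\det X_C$ with respect to the $k$ entries $(D_i,T_i)$, multiplying by these entries and dividing by $\det X_C$. Jacobi's identity for the minors of an inverse gives the formula. □

**Remark 1.** The numbers $\mu(T)$ in Theorem 3(a) come from the standard imset $u_G$ [15]. Write $\delta_A$ for the basis vector of a set $A\subseteq N$. The definition of $u_G$ and equation (2) give
$$\delta_N-u_G=\delta_\emptyset+\sum_v\bigl(\delta_{\{v\}\cup pa_G(v)}-\delta_{pa_G(v)}\bigr)=\delta_\emptyset+\sum_C\Bigl(\sum_{T\ne\emptyset}\mu(T)\,\delta_{T\cup pa(C)}-\delta_{pa(C)}\Bigr),$$
where $C$ runs over the components of $G^*$ and $T$ over their complete subsets; compare [16]. A coincidence $T\cup pa(C)=pa(C')$ says exactly that $C$ and $C'$ can be legally merged, which Theorem 2 of [14] excludes. A coincidence $T\cup pa(C)=T'\cup pa(C')$ with $C\neq C'$ would give a semi-directed cycle. Hence $\mu(T)$ is the value of $\delta_N-u_G$ at $T\cup pa(C)$.

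## 6. Algorithms

**Corollary 2.** *Given a Bayesian network $G$, the number $|\mathcal G^\times|$ can be computed in polynomial time.*

**Proof.** Compute $H_\infty$ by (K2). In the closure graph of a component $C$, list the parents first, and then $C$ in an order consistent with $G$. By Lemma 4, the earlier neighbors of each node form a complete set. So the closure graph is chordal. The matrices $M_C(1)$ can therefore be built using (K3) and the Fubini numbers, and Theorem 2 applies. □

For Bayesian networks, the determinant can be evaluated without general elimination and without division.

**GROUPING ALGORITHM**

*Let $U$ be a connected chordal graph. Below, $T$ ranges over its cliques and separators.*

- *Put each clique $T$ in a group of its own, with value $y(T)=1$.*
- *Treat the separators $S$ in order of non-increasing size. If $D_1,\dots,D_k$ are the full parts of $S$, compute*
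$$\sigma_i=\sum_{T\text{ opens }D_i}\mu(T)\,|T\setminus S|!\;y(T).$$
*Multiply all values in the group containing the sets which open $D_i$ by $\prod_{j\ne i}\sigma_j$. Put $y(S)=\prod_j\sigma_j$, and unite these $k$ groups and $S$ into one group.*
- *Return $\sum_T\mu(T)\,|T|!\;y(T)$.*

**Theorem 4.** *The algorithm returns the number of acyclic orientations of $U$ without immoralities. Consequently, suppose that an essential graph has $n$ nodes, $m$ edges and $r$ cliques in its components. Then the size of its class can be computed with $O(r(n+m))$ elementary steps and $O(r^2+n)$ additions and multiplications of integers with $O(n\log n)$ bits.*

**Proof.** Use the weights of Theorem 3(a). Every branch has a directed admissible graph, by induction from Lemmas 1(c) and 5. So all values of $f$ and $Z$ are positive integers.

I. *One has $\prod_{T\neq\emptyset} Z(T)^{\mu(T)}=1$.*

Take a derivation of $V$ by cliques. For each used $E$,
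$$\frac{Z(ne(E))}{Z(T_E)}=\frac{f(E)}{\prod_{E'\in E/T_E}f(E')}.$$
The product of the right sides is $f(V)=Z(\emptyset)$. By (2), the product of the left sides is $Z(\emptyset)\prod_{T\ne\emptyset}Z(T)^{-\mu(T)}$.

II. *The steps are well defined.*

Inductively, the groups are the classes of already treated sets linked by inclusions, where cliques count as treated from the start. When $S$ is reached, all its proper supersets in the frame have been treated, and no treated set is contained in $S$. Each treated set therefore meets exactly one part of $V\setminus S$, and nested sets meet the same part. So different $D_i$ give different groups.

Take a derivation of $D_i$ by cliques. By (2), every clique or separator which opens $D_i$ has the form $T_E$ or $ne(E)$. It is linked to $T_{D_i}$ by the inclusions $T_E\supseteq ne(E)\subseteq T_{E'}$, where $E\in E'/T_{E'}$. All the sets along this route open $D_i$. Hence the sets which open $D_i$ lie in a single group. The same argument, applied to $V$, shows that one group remains at the end.

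III. *On each group, $y$ is a positive multiple of $Z$, and $\sum\mu(T)=1$ and $\prod y(T)^{\mu(T)}=1$.*

This holds at the start. If $y=\lambda_iZ$ on the $i$-th group, then $\sigma_i=\lambda_iZ(S)$ by (5). After rescaling, $y$ is therefore proportional to $Z$ on the united group. Since $\mu(S)=1-k$, the new sum of $\mu$ is $1$. With $\sigma=\prod_i\sigma_i$, the new product is $\sigma^{1-k}\prod_i(\sigma/\sigma_i)=1$.

By Steps I and III, the final values satisfy $y=Z$. By (5), the output is $Z(\emptyset)$.

IV. *The cost.*

By (K3), the full parts of one separator and the sets which open them are found in $O(n+m)$ steps. There are $O(r)$ rows and columns, so all sums and rescalings take $O(r^2)$ operations. The factorials take $O(n)$. Each $y(T)$ is only ever multiplied by positive integers and ends at $Z(T)\le n!$, which bounds the lengths of the numbers. □

The strong exponential time hypothesis (SETH) has the following consequence, due to Williams [18]. For every $\varepsilon>0$ there is a constant $c$ for which this problem cannot be solved in time $O(\nu^{2-\varepsilon})$: given two families of at most $\nu$ subsets of a set of size $d=\lceil c\log\nu\rceil$, decide whether a member of the first is contained in a member of the second.

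**Theorem 5.** *Under SETH, for no $\varepsilon>0$ can $|\mathcal G|$ be computed from the essential graph in time $O((n+m)^{2-\varepsilon})$.*

**Proof.** Extend the ground set to a set $Q$ of size $k=3d+1$ by adding disjoint sets $P_1$ and $P_2$ of sizes $d+1$ and $d$. Pad each member of the first family to size $\alpha=d+1$ with elements of $P_1$. To each member of the second family add all of $P_1$, and pad it to size $\beta=2d+1$ with elements of $P_2$. The number $I$ of inclusions of a member of the first family in a member of the second is unchanged.

Make $Q$ complete, and for each padded set $S$ add a node $v_S$ adjacent exactly to $S$. This graph is chordal, so it is an essential graph, and it has $O(\nu d+d^2)$ edges. Its cliques are $Q$ and the sets $S\cup\{v_S\}$. Its separators are the padded sets, each with $\mu=-1$.

Let $f_S$ be the value of $f$ at the full part of $S$ which contains $Q\setminus S$, allowing $S=\emptyset$. With $g(j)=(j+1)!-j!$, recursion (4) reads
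$$f_S=(k-|S|)!+\sum_{S'\supsetneq S}g(|S'\setminus S|)\,f_{S'},$$
where $S'$ runs over the padded sets. If the families have $\nu_1$ and $\nu_2$ members, then
$$|\mathcal G|=k!+\nu_1g(\alpha)(k-\alpha)!+\nu_2g(\beta)(k-\beta)!+I\,g(\alpha)g(\beta-\alpha)(k-\beta)!.$$
So $I$ can be read off from $|\mathcal G|$, and the supposed algorithm would contradict the result of Williams. □

On these instances all the numbers have polylogarithmic length. The grouping algorithm therefore runs on them in quadratic time up to logarithmic factors, even when bit operations are counted.

**Remark 2.** The earlier methods for computing $|\mathcal G|$ are recursive. He, Jia and Yu [7] split a class according to its initial node, which is the recursion behind Theorem 3(b). Formulas based on core graphs were developed in [8], and clique trees were used in [6].

The closest work is the Clique-Picking algorithm [17], which takes $O(r^2(n+m))$ operations. It introduced the idea of placing a whole clique first, with only $O(r)$ distinct subproblems, and it avoids overcounting by forbidding certain prefixes along a rooted clique tree. Liu, He and Guo [11] accelerated its generation of subproblems. Lemma 5 extends the choice of an initial clique to chain graphs, by a merging of the kind studied in [13, 14, 16]. Lemma 6 replaces the forbidden prefixes by $\mu$.

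## 7. Chain graphs without flags

Both $\mathcal G$ and $\mathcal G^\times$ can be counted in polynomial time. The class between them behaves differently.

**Theorem 6.** *The following problems are #P-complete under polynomial-time Turing reductions:*

(a) *computing $|\mathcal H(G)|$ for a Bayesian network $G$, even if $G$ has no immoralities;*

(b) *counting the chain graphs equivalent to a given chain graph, even if it is undirected.*

**Proof.** Equivalence can be tested in polynomial time by (K2), so both problems are in #P. Counting independent sets, or equivalently complete sets, is #P-complete [12]. We use the classical identity
$$F_j(1)=\sum_{t\ge0}t^j\,2^{-t-1}. \tag{8}$$
It implies that the Hankel matrices $[F_{i+j}(1)]_{0\le i,j\le k}$ are positive definite.

I. *The construction for (a).*

Let $\Gamma$ be a graph on a set $Q$ of $k\ge2$ nodes, with $q$ edges. Orient the complete graph on $Q$ acyclically. For each edge $e$ of $\Gamma$, add $s$ *copies* of $e$, that is, new nodes whose parent set is $e$. The resulting Bayesian network $G_s$ has no immoralities. So $\mathcal H(G_s)$ consists of the chain graphs with the same underlying graph and with neither flags nor immoralities.

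II. *One has $|\mathcal H(G_s)|=\sum_{i,j=0}^q n_{ij}\,s^i2^{js}$, with coefficients independent of $s$.*

In a member of $\mathcal H(G_s)$, call a copy *special* if it has a child. A special copy of $e$ is a parent of the whole last layer of $e$. Since there are no immoralities, each edge has at most one special copy. Call the subgraph induced by $Q$ and the special copies the *core*.

Given the core, a non-special copy of $e$ can always be a child of both nodes of $e$. The only other possibility without a semi-directed cycle is to have lines to the last layer of $e$, and an arrow from the remaining node if there is one. This creates no flag exactly when all parents of that layer lie in $e$. Call $e$ *free* in this case.

The choices for different non-special copies are independent, because they change no parent set in the core. An edge with a special copy is not free. Thus a core with $i$ special copies and $j$ free edges, considered up to the labels of its copies, contributes $s^i2^{js}$.

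III. *The coefficient $n_{00}$ yields the number of independent sets.*

The sequences $s^i2^{js}$ form a basis of the solutions of a linear recurrence of order $(q+1)^2$ with non-zero roots. So the values for $s=1,\dots,(q+1)^2$ determine $n_{00}$ in polynomial time.

This coefficient counts the ordered partitions of $Q$ with no free edge. An edge is free iff it lies in the first layer, or it joins a singleton first layer to the second layer. If $\Gamma$ has $\iota_j$ independent sets of size $j$, then
$$n_{00}=\sum_{j=2}^k\iota_jF_{k-j}(1)+\sum_{v\in Q}\sum_{j=1}^{k-1}\binom{k-1-\deg v}{j}F_{k-1-j}(1).$$
The double sum is computable in polynomial time.

Now add to $\Gamma$ a further $\ell$ nodes, each adjacent to all other nodes. This leaves $\iota_2,\dots,\iota_k$ unchanged. We thereby obtain $\sum_{j=2}^k\iota_jF_{k+\ell-j}(1)$ for $\ell=0,\dots,k-2$. Inverting a Hankel matrix gives all the $\iota_j$, which proves (a).

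IV. *The proof of (b).*

Let $\Gamma$ be a non-complete graph with $k$ nodes, and let $c(t)=\sum_Qt^{|Q|}$, summed over its complete sets. Add $\ell\ge1$ pairs of new nodes, and join each new node to every other node except its partner. The resulting graph $U$ is prime and not complete. By Lemma 4 and equations (6)–(8), its equivalence class has
$$\sum_{Q\text{ complete in }U}F_{|Q|}(1)=\sum_{t\ge0}c(t)(1+2t)^\ell\,2^{-t-1}$$
members.

The values for $\ell=1,\dots,k+1$ give a non-singular linear system for the coefficients of $c$. Indeed, a polynomial $p$ of degree at most $k$ in its kernel would satisfy $\sum_t p(t)^2(1+2t)2^{-t-1}=0$, so $p=0$. Hence $c(1)$ can be recovered in polynomial time. □

**Remark 3.** Under the alternative Markov property of Andersson, Madigan and Perlman [2], the class of a Bayesian network without immoralities consists of the chain graphs with the same underlying graph and with neither flags nor immoralities. This is $\mathcal H(G)$, so counting those classes is #P-hard as well.

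## 8. Conclusions

The standard imset was introduced to represent an equivalence class and to score it. Lemma 6 gives it a further role, as the system of inclusion–exclusion coefficients for counting the class, and Theorem 1 turns the resulting recursion into a determinant.

For chain graphs, the determinant confines the difficulty to counting complete sets inside non-complete atoms, through (6). Forbidding flags causes a different difficulty. The optional merging in Lemma 5 is then allowed only for some orderings of the closed piece, and Theorem 6 shows that this dependence already makes counting hard. Whether $|\mathcal H(G)|$ can be approximated in polynomial time is not settled here.
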